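# A Short Proof of the Divergence Formula for $L_1$-Norm Quantile Regression

Claude

*Autonomous unpublished manuscript*

The effective dimension of a regression fit is often measured by its divergence, the sum of the derivatives of the fitted values with respect to their own responses. Li and Zhu (2008) showed that for quantile regression under an $L_1$-norm bound, the divergence equals the number of interpolated observations, provided that the solution is unique, the data are in general position, and the bound is not an event point of the solution path. In this article we give a short proof that uses only convexity and linear algebra. It needs no Lagrange multipliers and no preliminary continuity theorem. When ties between solutions are broken lexicographically, the same proof removes the uniqueness assumption. It also gives the formula for an arbitrary design and all responses outside finitely many hyperplanes.

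**Key Words:** Degrees of freedom; Effective dimension; LASSO; Quantile regression; Sign pattern.

## 1. INTRODUCTION

Quantile regression (Koenker and Bassett 1978) describes how the conditional quantiles of a response depend on predictors. When the predictors are many, the fit is usually regularized, and choosing the amount of regularization calls for a measure of model complexity.

Let $(\boldsymbol x_1,y_1),\dots,(\boldsymbol x_n,y_n)$ be the data, with $\boldsymbol x_i\in\mathbb R^p$ and $y_i\in\mathbb R$. Given $\tau\in(0,1)$ and $s>0$, the *$L_1$-norm quantile regression* ($L_1$-norm QR) solves

$$\min_{\beta_0,\boldsymbol\beta}\ \sum_{i=1}^n\rho_\tau(y_i-\beta_0-\boldsymbol\beta^{\mathsf T}\boldsymbol x_i)\qquad\text{subject to}\quad\|\boldsymbol\beta\|_1\le s, \tag{1.1}$$

where $\rho_\tau(r)=\max\{\tau r,(\tau-1)r\}$. Write $\hat f$ for the fitted function and $\mathcal E=\{i:\hat f(\boldsymbol x_i)=y_i\}$ for the set of interpolated observations.

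Koenker, Ng, and Portnoy (1994) suggested $|\mathcal E|$ as the dimension of a quantile smoothing spline. Another measure of dimension is the divergence of the fit (Stein 1981; Meyer and Woodroofe 2000). The main theorem of Li and Zhu (2008, Theorem 2) says that the two agree for (1.1):

$$\sum_{i=1}^n\frac{\partial\hat f(\boldsymbol x_i)}{\partial y_i}=|\mathcal E|. \tag{1.2}$$

It assumes that the solution is unique, that the data are in general position, and that $s$ is not an event point (see Section 2.1).

Their proof is the only one we know in the literature. It starts from the Karush–Kuhn–Tucker (KKT) conditions and confines the exceptional responses to hyperplanes. A subsequence argument then shows that the coefficients are continuous in $\boldsymbol y=(y_1,\dots,y_n)^{\mathsf T}$. Finally, continuity of the multipliers and strict inequalities for them show that $\mathcal E$ is locally constant. Similar schemes appear in Li, Liu, and Zhu (2007) for kernel quantile regression and in Zou, Hastie, and Tibshirani (2007) for the LASSO. For squared error loss one can instead use projection onto a polyhedron (Tibshirani and Taylor 2012; see also Schmelzer and Hastie 2026), but the fit (1.1) is not a Euclidean projection.

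We argue in the opposite direction. Instead of studying the unknown solution at a nearby response, we write down a candidate and recognize it as the solution from its signs. This has two benefits:

- The KKT system, both continuity arguments, and the inequalities for the multipliers are no longer needed. What remains is one observation about signs and a rank check.
- Uniqueness can be replaced by lexicographic tie-breaking. Outside finitely many hyperplanes of responses, general position can be dropped as well.

The observation about signs has classical sources. Koenker and Bassett (1978) noted that a regression quantile stays optimal when responses move without crossing the fit. In linear programming, an optimal basis stays optimal under a change of the right-hand side for as long as it is feasible (Bertsimas and Tsitsiklis 1997, chap. 5), and lexicographic tie-breaking is a standard device. Our Lemma 1 extends the first fact by letting the fit move too. It can be viewed as a version of the second that needs no standard form, basis, or reduced costs. We prove it directly and use no cited result.

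A small example shows the mechanism. Take $\tau=0.5$ and the points $(x_i,y_i)=(0,0),(1,1),(2,4)$. For $0<s<1$, the fit is $\hat f(x)=y_2+s(x-1)$. If $y_2$ moves slightly, the line can follow it and no residual changes sign. If $y_1$ or $y_3$ moves slightly, the line can stay where it is. The divergence is therefore $1=|\mathcal E|$. At the event point $s=1$, the intercept is locally $\max(y_1,y_2-1)$, and the divergence does not exist.

Section 2 sets up the problem and states the sign lemma. Section 3 derives (1.2), and Section 4 explains our conventions with two examples. Section 5 is a summary, and the Appendix contains the proofs.

## 2. SIGN PATTERNS

### 2.1 PROBLEM SETUP

The predictors and $\tau$ are fixed throughout. Write $\boldsymbol b=(\beta_0,\boldsymbol\beta)$, and let $Q_{\boldsymbol y}(\boldsymbol b)$ be the loss in (1.1). On the feasible set, $\boldsymbol\beta$ is bounded and the loss tends to infinity with $|\beta_0|$. The solutions therefore form a nonempty compact set. Let $\hat{\boldsymbol b}(\boldsymbol y,s)$ be the lexicographically smallest solution, obtained by minimizing $\beta_0$ over this set, then $\beta_1$, and so on. When the solution is unique, $\hat{\boldsymbol b}(\boldsymbol y,s)$ is that solution.

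Let $\hat f$ be the corresponding fit. Following Li and Zhu (2008), we use the sets

- $\mathcal E$, $\mathcal L$, and $\mathcal R$, which index the zero, negative, and positive residuals $y_i-\hat f(\boldsymbol x_i)$;
- $\mathcal V=\{j\in\{1,\dots,p\}:\hat\beta_j\ne0\}$, which indexes the active predictors.

For fixed $\boldsymbol y$, a value $s>0$ is an *event point* unless these four sets are constant on some neighborhood of $s$. We denote by $\mathcal N_s$ the set of $\boldsymbol y$ for which $s$ is an event point.

The data are in *general position* if, for each $J\subseteq\{1,\dots,p\}$, any $|J|+2$ or fewer of the points $(\boldsymbol x_{iJ},y_i)\in\mathbb R^{|J|+1}$ are affinely independent. Here $\boldsymbol x_{iJ}=(x_{ij})_{j\in J}$. Only the case $J=\mathcal V$ will be used.

### 2.2 SIGNS DETERMINE OPTIMALITY

The *sign pattern* of a triple $(\boldsymbol b,\boldsymbol y,s)$ is the list of signs, in $\{-1,0,1\}$, of the residuals, the coefficients, and the slack:

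$$y_i-\beta_0-\boldsymbol\beta^{\mathsf T}\boldsymbol x_i\quad(1\le i\le n),\qquad\beta_j\quad(1\le j\le p),\qquad s-\|\boldsymbol\beta\|_1 .$$

**Lemma 1.** *If $\boldsymbol b=\hat{\boldsymbol b}(\boldsymbol y,s)$ and $(\boldsymbol b',\boldsymbol y',s')$ has the same sign pattern as $(\boldsymbol b,\boldsymbol y,s)$, then $\boldsymbol b'=\hat{\boldsymbol b}(\boldsymbol y',s')$.*

The reason is that a small step has the same effect at both triples, and for a convex problem only small steps need to be checked.

## 3. EFFECTIVE DIMENSION

Let $\boldsymbol b=\hat{\boldsymbol b}(\boldsymbol y,s)$ and $\boldsymbol\sigma=\operatorname{sign}(\boldsymbol\beta)$. A small perturbation preserves the nonzero signs automatically. To apply Lemma 1, we only have to preserve the zeros, which are the equations

$$\beta_0+\boldsymbol\beta^{\mathsf T}\boldsymbol x_i=y_i,\qquad i\in\mathcal E, \tag{3.1}$$

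$$\beta_j=0,\qquad j\in\{1,\dots,p\}\setminus\mathcal V, \tag{3.2}$$

$$\boldsymbol\sigma^{\mathsf T}\boldsymbol\beta=s,\qquad\text{included only if }\|\boldsymbol\beta\|_1=s. \tag{3.3}$$

Write this linear system as $\boldsymbol M\boldsymbol b=\boldsymbol c(\boldsymbol y,s)$. The matrix $\boldsymbol M$ and the linear map $\boldsymbol c$ depend only on the sign pattern. If the rows of $\boldsymbol M$ are linearly independent, the system can follow any change in its right-hand side.

**Lemma 2.** *Fix $s>0$. The rows of $\boldsymbol M$ are linearly independent*

*(a) whenever the data are in general position and $\boldsymbol y\notin\mathcal N_s$;*

*(b) for arbitrary predictors, whenever $\boldsymbol y$ lies outside a certain finite union $\mathcal H_s$ of affine hyperplanes in $\mathbb R^n$.*

**Theorem 1.** *Fix $s>0$, and break ties in (1.1), if any, lexicographically. Suppose that either*

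*(a) the data are in general position and $\boldsymbol y\notin\mathcal N_s$, or*

*(b) the predictors are arbitrary and $\boldsymbol y\notin\mathcal H_s$.*

*Then $\hat{\boldsymbol b}$ is affine in a neighborhood of $(\boldsymbol y,s)$, and*

$$\sum_{i=1}^n\frac{\partial\hat f(\boldsymbol x_i)}{\partial y_i}=|\mathcal E|.$$

*Moreover, $\mathcal N_s\subseteq\mathcal H_s$, so $\mathcal N_s$ has Lebesgue measure zero.*

Case (a) contains Theorem 2 of Li and Zhu (2008), with the same exceptional set. There is no restriction on the relative sizes of $n$ and $p$, and the bound in (1.1) may be active or inactive.

## 4. EXAMPLES

The examples in this section explain the two conventions of Section 2.1. The proofs do not depend on them.

### 4.1 GENERAL POSITION

Li and Zhu (2008) do not define general position. In their Section A.2 they invert the coefficient matrix of (3.1) and (3.3) in the unknowns $(\beta_0,\boldsymbol\beta_{\mathcal V})$. If their assumption is read as that invertibility, the rows of $\boldsymbol M$ are independent by hypothesis, and our proof applies without Lemma 2(a).

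If it is read geometrically, affine independence in $\mathbb R^{p+1}$ alone is not enough. Take $\tau=0.4$ and the affinely independent points

$$(x_{i1},x_{i2},y_i)=(0,0,0),\ (1,1,1),\ (1,-1,1),\ (2,0,4).$$

For responses near these and $s$ near $1/2$, minimizing over $\beta_0$ leaves the loss

$$\text{constant}-\beta_1+0.3\,|y_2-y_3-2\beta_2| .$$

The unique solution is $\boldsymbol\beta=(s,0)$ with $\beta_0=\min(y_2,y_3)-s$. At the given data, $s=1/2$ is not an event point, yet $\hat f(\boldsymbol x_2)=\min(y_2,y_3)$ has no derivative in $y_2$. This is why our definition refers to subsets of the predictors.

### 4.2 TIES

Take $\tau=0.5$, the points $(x_i,y_i)=(0,0),(1,2)$, and $0<s<2$. The slope is $s$, and every intercept in $[y_1,y_2-s]$ is optimal. The lexicographic rule selects $y_1$, and both sides of (1.2) equal one. Selecting the midpoint gives divergence one but $\mathcal E=\emptyset$. Hence (1.2) does not hold for every way of choosing among solutions.

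## 5. SUMMARY

We have derived the divergence formula of Li and Zhu (2008) from the fact that optimality in the $L_1$-norm QR depends only on signs. When equations (3.1)–(3.3) are independent, solving them at a nearby response preserves every sign and so produces the new solution. Each interpolated observation then contributes one to the divergence, and every other observation contributes zero. Local continuity of the solution and local constancy of $\mathcal E$, which the earlier proof had to establish first, are consequences of this construction.

## A. APPENDIX: PROOFS

### A.1 PROOF OF LEMMA 1

Call a step $\boldsymbol d=(\delta_0,\boldsymbol\delta)$ from a feasible point *improving* if it preserves feasibility and either lowers the loss, or leaves the loss unchanged and has a negative first nonzero entry. A feasible point is the lexicographically smallest solution exactly when it has no improving step. By convexity, if $\boldsymbol d$ is improving, so is $t\boldsymbol d$ for $0<t\le1$. It therefore suffices to consider small steps.

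The functions $\rho_\tau$ and $|\cdot|$ are linear on each side of zero. Their increments under a sufficiently small step thus depend on the starting point only through its sign. For all sufficiently small $\boldsymbol d$, this gives

$$\begin{aligned}
Q_{\boldsymbol y'}(\boldsymbol b'+\boldsymbol d)-Q_{\boldsymbol y'}(\boldsymbol b')&=Q_{\boldsymbol y}(\boldsymbol b+\boldsymbol d)-Q_{\boldsymbol y}(\boldsymbol b),\\
\|\boldsymbol\beta'+\boldsymbol\delta\|_1-\|\boldsymbol\beta'\|_1&=\|\boldsymbol\beta+\boldsymbol\delta\|_1-\|\boldsymbol\beta\|_1 .
\end{aligned}$$

The two slacks are both positive or both zero. Hence $\boldsymbol b'$ is feasible and, by the second identity, the same small steps preserve feasibility at the two triples. By the first identity, the same small steps are improving. There are none at $\boldsymbol b$, so there are none at $\boldsymbol b'$. □

### A.2 PROOF OF LEMMA 2

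(a) The points $(\boldsymbol x_{i\mathcal V},y_i)$, $i\in\mathcal E$, lie on the graph of an affine function on $\mathbb R^{|\mathcal V|}$. By general position, there are at most $|\mathcal V|+1$ of them, and they are affinely independent. An affine dependence among the $\boldsymbol x_{i\mathcal V}$ would lift to the graph, so the vectors $(1,\boldsymbol x_{i\mathcal V})$, $i\in\mathcal E$, are linearly independent. The rows (3.2) are the unit vectors in the remaining coordinates. Thus the rows (3.1) and (3.2) together are independent.

Suppose that (3.3) is present. Since $s$ is not an event point, there is $s'\in(0,s)$ for which $\boldsymbol b'=\hat{\boldsymbol b}(\boldsymbol y,s')$ has the same $\mathcal E$ and $\mathcal V$. Then $\boldsymbol b-\boldsymbol b'$ is orthogonal to the rows (3.1) and (3.2), whereas

$$\boldsymbol\sigma^{\mathsf T}(\boldsymbol\beta-\boldsymbol\beta')\ge s-\|\boldsymbol\beta'\|_1\ge s-s'>0 .$$

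So the row (3.3) is not in the span of the others.

(b) For each sign pattern that occurs at this $s$ and has dependent rows, fix $\boldsymbol w\ne\boldsymbol 0$ with $\boldsymbol w^{\mathsf T}\boldsymbol M=\boldsymbol 0$. Every $\boldsymbol y$ whose solution has that pattern satisfies

$$\boldsymbol w^{\mathsf T}\boldsymbol c(\boldsymbol y,s)=\boldsymbol w^{\mathsf T}\boldsymbol M\hat{\boldsymbol b}(\boldsymbol y,s)=0. \tag{A.1}$$

The rows (3.2) and (3.3) have disjoint supports and are nonzero, since $s>0$. They are therefore independent, and $\boldsymbol w$ has a nonzero entry at some row (3.1). Thus some $y_i$ has a nonzero coefficient in (A.1), which defines a hyperplane. There are finitely many patterns, and we let $\mathcal H_s$ be the union of these hyperplanes. □

### A.3 PROOF OF THEOREM 1

Let $\boldsymbol b=\hat{\boldsymbol b}(\boldsymbol y,s)$. By Lemma 2, $\boldsymbol M$ has a right inverse $\boldsymbol G$. For $(\boldsymbol y',s')$ near $(\boldsymbol y,s)$, define

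$$\boldsymbol b'=\boldsymbol b+\boldsymbol G\{\boldsymbol c(\boldsymbol y',s')-\boldsymbol c(\boldsymbol y,s)\}. \tag{A.2}$$

Since $\boldsymbol b'$ is near $\boldsymbol b$, the nonzero signs are preserved. Since $\boldsymbol M\boldsymbol b'=\boldsymbol c(\boldsymbol y',s')$, the zero residuals and zero coefficients stay zero. A zero slack also stays zero, because then $\|\boldsymbol\beta'\|_1=\boldsymbol\sigma^{\mathsf T}\boldsymbol\beta'=s'$. By Lemma 1, $\boldsymbol b'=\hat{\boldsymbol b}(\boldsymbol y',s')$.

Thus $\hat{\boldsymbol b}$ is affine near $(\boldsymbol y,s)$, with a constant sign pattern. In particular $s$ is not an event point, which in case (b) proves $\mathcal N_s\subseteq\mathcal H_s$.

If $i\in\mathcal E$, the fitted value at $\boldsymbol x_i$ is $y_i'$ throughout this neighborhood, so $\partial\hat f(\boldsymbol x_i)/\partial y_i=1$. If $i\notin\mathcal E$, then $y_i'$ does not appear in (A.2), so $\partial\hat f(\boldsymbol x_i)/\partial y_i=0$. Summing over $i$ gives $|\mathcal E|$. □
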